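# Uniform convergence can explain generalization in nearest neighbors, at a rate set by the shape of the ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-nearest neighbor rule is the standard example of a learner that lies beyond uniform convergence, because the VC dimension of its possible outputs is at least proportional to the training set size. Nagarajan and Kolter observed that such arguments overlook the option of discarding atypical outputs, and they defined the tightest bound that any such pruning can give. We determine the worst-case value of their bound for $k$-nearest neighbors in $\mathbb R^d$, $d\ge2$, up to logarithmic factors in $k$. It tends to zero as $k\to\infty$, uniformly over the training set size and over all distributions whose inputs have a density. Its rate depends on the norm. For the Euclidean norm it is $k^{-1/(2d+1)}$. For $\ell_1$, $\ell_\infty$ and every other polyhedral norm it is $k^{-1/3}$, in every dimension. The two kinds of norm are already separated on uniform inputs with random labels.

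## 1 Introduction

The $k$-nearest neighbor rule ($k$-NN) stores its whole training set, yet for large $k$ its training and test errors are close. Why should so flexible a classifier generalize? Since the 1970s the accepted answer has been stability: removing one training point rarely changes a prediction [2, 3]. Uniform convergence is considered unsuitable because the class of all $k$-NN classifiers is too rich.

Nagarajan and Kolter [1] noted a gap in this reasoning. A uniform convergence argument only has to cover the classifiers that the algorithm typically produces on the distribution at hand. They introduced $\epsilon_{\text{unif-alg}}$, the best bound available after all other classifiers are removed, and showed that it is nearly vacuous for certain models trained by gradient descent. For nearest neighbors they mentioned the "faint hope" that pruning might work, and did not pursue it.

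We ask: *what is $\epsilon_{\text{unif-alg}}$ for $k$-NN?*

**Our contributions in more detail.** First, pruning works. In any fixed dimension, $\epsilon_{\text{unif-alg}}$ is bounded by a negative power of $k$. The bound needs no smoothness, margin or tail assumption, and it does not involve the training set size $m$, even through a logarithm. Stone's condition $k\to\infty$ [5] is therefore enough for uniform convergence, however slowly $k$ grows.

Second, we find the exact exponent. Up to logarithmic factors, the worst-case rates for $d\ge 2$ are as follows.

| Norm | Generalization error, $m\ge k^{3/2}$ (known) | Tightest uniform convergence bound (new) |
|---|---|---|
| Euclidean | $O(k^{-1/2})$ | $k^{-1/(2d+1)}$ |
| Polyhedral, e.g. $\ell_1$, $\ell_\infty$ | $O(k^{-1/2})$ | $k^{-1/3}$ |

So uniform convergence loses a polynomial factor for both kinds of norm. With round balls its exponent also suffers a curse of dimensionality, which the generalization error does not share.

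Third, the curse appears on a natural distribution. With uniform inputs on the cube and random labels, the Euclidean bound is at least $k^{-1/(2d)}$ up to logarithms.

### 1.1 Related Work

**Limits of uniform convergence.** The construction of [1] was extended to interpolating regression [6, 7] and to near-max-margin classifiers [8]. These works show that the bound fails on particular problems. Negrea, Dziugaite and Roy [6] recover uniform convergence by passing to a surrogate predictor. Our upper bound concerns the original classifier, and we match it from below. The idea of proving lower bounds through a "bad" dataset with the same law as the training set is from [1].

**Bounds for nearest neighbors.** Leave-one-out bounds are due to Rogers, Devroye and Wagner [2, 3]. Uniform convergence over *balls* is a standard way to control the votes of a single trained classifier [9, 10]. It does not control the signs of votes near zero, which are the difficulty here. Margin bounds for Lipschitz classifiers [11] apply to a regularized rule. To our knowledge, no vanishing distribution-free bound on $\epsilon_{\text{unif-alg}}$ was known for $k$-NN, nor any lower bound beyond the generalization error itself.

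**Geometric tools.** The contrast between balls and boxes is classical in discrepancy theory [12], and we borrow several of that field's techniques. The upper bound uses packing arguments from range searching [13, 14], range trees [15], quorum clustering (see [16]), random radii [17] and Stone's cones [5]. The lower bounds use finite differences as in [18] and a trace argument as in [19].

## 2 Existing bounds vs. number of neighbors

**Setup and notation.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,+1\}$ whose input marginal $\mu$ has a density. Fix a norm and an odd $k$ with $3\le k\le m$. For a dataset $S$ of size $m$, the *vote* $V_S(x)$ is the sum of the labels of the $k$ points nearest to $x$. Distance ties are broken by any measurable rule. The classifier is $h_S=\operatorname{sign}V_S$.

We write $\mathcal L_{\mathcal D}$ and $\hat{\mathcal L}_S$ for the expected and empirical 0-1 errors. Balls are closed. The positive constants $c,C$ depend only on $d$ and the norm, and may change between occurrences.

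**The generalization error shrinks with $k$.** The leave-one-out error is within $O(\sqrt k/m)$ of the test error in mean square ([3]; see [4, Chapter 24]). At a training point, the ordinary and leave-one-out predictions can differ only if its $k-1$ nearest other points are evenly split. This has probability $O(k^{-1/2})$ by Lemma A.3. Hence, for $m\ge k^{3/2}$,
$$\mathbb E\,|\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_S(h_S)|=O(k^{-1/2}).$$

**The VC dimension stays large.** On a line, take $t_1<\dots<t_k$ in $(0,1)$. Place a point labeled $(-1)^{i-1}$ at $t_i-2$ and a point labeled $(-1)^i$ at $t_i+2$. When $x$ passes $t_i$, the second point replaces the first among its neighbors, and the prediction flips. Thus $2k$ training points suffice to shatter $k$ points. Using distant copies, the class of all $k$-NN classifiers has VC dimension at least $m/4$ whenever $m\ge2k$.

## 3 Provable rates for uniform convergence

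**Preliminaries.** The following quantity allows the hypothesis class to be pruned with full knowledge of the algorithm and the distribution.

**Definition 3.1** ([1]). The *tightest algorithm-dependent uniform convergence bound* $\epsilon_{\text{unif-alg}}(m,\delta)$ is the infimum of those $\epsilon$ for which some set $\mathcal S_\delta$ of datasets, of $\mathcal D^m$-probability at least $1-\delta$, satisfies
$$|\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_{S'}(h_S)|\le\epsilon\qquad\text{for all }S,S'\in\mathcal S_\delta .$$

Suppose that $S$ and $S'$ are jointly distributed, each with law $\mathcal D^m$. Both lie in $\mathcal S_\delta$ with probability at least $1-2\delta$. As in [1], this gives
$$\Pr\big[|\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_{S'}(h_S)|\ge\epsilon\big]>2\delta\quad\Longrightarrow\quad\epsilon_{\text{unif-alg}}(m,\delta)\ge\epsilon.\tag{1}$$

### 3.1 Arbitrary distributions

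**Setup.** A norm is *polyhedral* if its unit ball is a polytope. Put $s=d$ for the Euclidean norm and $s=1$ for a polyhedral norm.

**Theorem 3.1.** *Let $d\ge2$, and let the norm be Euclidean or polyhedral.*

*(i) For every $\mathcal D$ whose inputs have a density, every odd $k$ with $3\le k\le m$, and every $\delta\in(0,1)$,*
$$\epsilon_{\text{unif-alg}}(m,\delta)\le\frac{C(\ln k)^C}{\delta}\,k^{-1/(2s+1)}.$$

*(ii) For every odd $k\ge C$ and every $m\ge Ck$, there is such a $\mathcal D$ for which, for all $\delta\le1/4$,*
$$\epsilon_{\text{unif-alg}}(m,\delta)\ge c\,k^{-1/(2s+1)}.$$

**Proof outline.** The full proof is in Appendices B–D. Here we ignore logarithms.

For (i), we cut the space into about $m/k$ pieces so that a typical neighborhood meets only a few of them. In each piece, about $\epsilon^{-2s}$ fixed sets suffice to assemble every ball up to an $\epsilon^2$ fraction of the piece's mass. This is where the shape of the ball enters. The counts of training points in these sets determine the votes up to $\epsilon\sqrt k$, and a vote is that close to zero with probability $O(\epsilon)$.

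Hence $(m/k)\epsilon^{-2s}$ counts determine $h_S$ outside a set of mass $\epsilon$. The counts also determine that exceptional set, which prevents a bad dataset from concentrating in it. Chaining can afford $\epsilon m$ counts, and this gives $\epsilon^{2s+1}=1/k$.

For (ii), we use swaps of labels between nearby training points. We find $\epsilon^{-2s}$ neighborhoods whose votes these swaps move by $\epsilon\sqrt k$, in sufficiently independent ways. Alternating runs of deterministic labels make the vote cross zero near each such neighborhood. When $k\epsilon^{2s}\gtrsim1/\epsilon$, a second sample has a point close to most of these crossings. We correlate the labels of those points with the swaps, without changing the law of the second sample.

**Remark 3.1.** The lower bounds of [1] rely on the absolute value in Definition 3.1. Ours hold for each one-sided version as well, because reversing the sign in Equation (3) below reverses the sign of the gap.

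**Remark 3.2.** The pruned class in (i) depends on $\mathcal D$, as the definition permits. The distribution in (ii) has noisy labels and depends on $k$ and $m$. The next result removes this dependence.

### 3.2 Uniform inputs with random labels

**Setup.** Let the inputs be uniform on $[0,1]^d$, $d\ge2$, and let the labels be independent fair coins.

**Theorem 3.2.** *For the Euclidean norm, every odd $k\ge C$, every $m\ge k^{3/2}$ and every $\delta\le1/4$,*
$$\epsilon_{\text{unif-alg}}(m,\delta)\ge k^{-1/(2d)}(\ln k)^{-d}.$$

The proof is in Appendix E. On the same data, Theorem 3.1(i) gives $k^{-1/3}$, up to logarithms, for $\ell_1$ and $\ell_\infty$. The separation is therefore polynomial even in the plane.

## 4 Conclusion and Future Work

Once atypical outputs are removed, uniform convergence accounts for the generalization of $k$-NN in every fixed dimension. In the worst case it cannot recover the true rate, and the size of the loss depends on the shape of the unit ball. We have not optimized the logarithmic factors or the dependence of the constants on $d$. On the line our upper bound holds with $s=1$, but our lower bound construction needs two dimensions. The exponents for other $\ell_p$ norms also remain open.

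## References

1. V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019.
2. W. Rogers, T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.
3. L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.
4. L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
5. C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
6. J. Negrea, G. K. Dziugaite, D. Roy. In defense of uniform convergence. arXiv:1912.04265.
7. L. Zhou, D. Sutherland, N. Srebro. On uniform convergence and low-norm interpolation learning. arXiv:2006.05942.
8. M. Glasgow, C. Wei, M. Wootters, T. Ma. Max-margin works while large margin fails. arXiv:2206.07892.
9. A. Balsubramani, S. Dasgupta, Y. Freund, S. Moran. An adaptive nearest neighbor rule for classification. arXiv:1905.12717.
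10. F. Portier. Nearest neighbor empirical processes. arXiv:2110.15083.
11. L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. arXiv:1306.2547.
12. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
13. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
14. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
15. J. Bentley. Multidimensional divide-and-conquer. *Commun. ACM*, 1980.
16. S. Har-Peled, N. Kumar. Down the rabbit hole: robust proximity search and density estimation in sublinear space. *SIAM J. Comput.*, 2014.
17. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
18. B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.
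19. B. Chazelle, A. Lvov. A trace bound for the hereditary discrepancy. *Discrete Comput. Geom.*, 2001.
20. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

## A Useful Lemmas

For a family of sets, let $\Pi(t)$ be the largest number of subsets that it cuts out of $t$ points. For the balls of a Euclidean or polyhedral norm, $\Pi(t)\le Ct^C$. We also use the standard fact that $t$ Euclidean balls in $\mathbb R^d$ produce at most $Ct^d$ membership patterns.

**Lemma A.1** (Packing; [13], [12, Chapter 5]). *Suppose $\Pi(t)\le At^v$ for all $t\ge1$, where $v>1$. For every probability measure $\nu$ and $\eta\in(0,1)$, there is a subfamily of size $O_{A,v}(\eta^{-v})$ such that every member of the family differs from some member of the subfamily on a set of $\nu$-mass at most $\eta$.*

**Lemma A.2** (Relative deviations; see [20, Theorem 5.1]). *Let $N(W)$ count the points in $W$ among $N\ge1$ independent draws from $\nu$. Put $\Lambda=\ln(8\Pi(2N)/\beta)$. With probability at least $1-\beta$, every $W$ in the family satisfies*
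$$|N(W)-N\nu(W)|\le C\big(\sqrt{N\nu(W)\Lambda}+\Lambda\big).$$

**Lemma A.3.** *For any $1\le k\le m$, any fixed $x$ and any $t\ge0$, we have $\Pr[|V_S(x)|\le t]\le C(t+1)/\sqrt k$.*

*Proof.* Assume $t\le k/2$, as otherwise the bound is trivial. If $k<m$, condition on the distance to the $(k+1)$-th neighbor. The number of positive labels among the $k$ neighbors is then binomial with some parameter $\theta$. For $k/4\le i\le3k/4$, the probability $\binom ki\theta^i(1-\theta)^{k-i}$ is largest at $\theta=i/k$. There it is at most $C/\sqrt k$ by Stirling's formula. ∎

**Lemma A.4.** *Given $0<c_1\le C_1$, there are $c_2>0$ and $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$. Let $g$ be a standard Gaussian vector and $\zeta$ its vector of signs. Let $u$ be a unit vector and let $w$ have entries in $\{-1,0,1\}$. If $\|w\|_2\le2C_1\Delta$, $\langle u,w\rangle\ge c_1\Delta/2$ and $|v|\le\Delta$, then*
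$$\Pr\big[\operatorname{sign}(v+\langle w,\zeta\rangle)=\operatorname{sign}\langle u,g\rangle\big]\ge\tfrac12+c_2 .$$

*Proof.* Otherwise there is a sequence of instances with $\Delta\to\infty$ along which this probability has limit at most $1/2$. We may assume that $v/\Delta$, $\|w\|_2/\Delta$ and $\langle u,w\rangle/\Delta$ converge.

At most $\Delta$ coordinates have $u_e^2>1/\Delta$. Setting $w$ to zero on them changes $w/\Delta$ by at most $\Delta^{-1/2}$ in norm, so it does not affect limits in distribution. The pair $(\langle u,g\rangle,\langle w,\zeta\rangle/\Delta)$ is then a Gaussian vector plus independent centered terms whose third absolute moments sum to $O(\Delta^{-1/2})$.

By Lyapunov's theorem, the pair converges to a centered Gaussian pair $(G_1,G_2)$. Since $\mathbb Eg_e\zeta_e=\sqrt{2/\pi}$, the limiting correlation lies in $(0,\sqrt{2/\pi}]$. Thus $\Pr[\lim v/\Delta+G_2>0\mid G_1]$ is strictly increasing in $G_1$. The limiting probability of agreement exceeds $1/2$, a contradiction. ∎

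## B Proof for Theorem 3.1(i)

In this appendix, $\lesssim$ hides a factor $C(\ln k)^C$. We first localize the problem, which is what removes the dependence on $m$.

**Lemma B.1.** *Let $q\in(0,1)$. Let $B(x)$ be the smallest ball centered at $x$ with $\mu$-mass $q$, and let $r(x)$ be its radius. There is a partition of $\mathbb R^d$ into at most $2/q$ pieces, each of mass at most $Cq$, such that the number $\pi(x)$ of pieces meeting $B(x)$ satisfies $\int\pi\,d\mu\le C$.*

*Proof.* We remove pieces while the remaining mass exceeds $q$. At step $b$, let $\rho_b$ be the smallest integer power of 2 for which some ball $B(o_b,\rho_b)$ with rational center has remaining mass at least $q$. Draw $\lambda_b$ uniformly from $[1,2]$. The piece $P_b$ is the remaining part of $K_b=B(o_b,\lambda_b\rho_b)$. What is left at the end forms one last piece.

There are at most $1/q$ steps. By minimality, every ball of radius $\rho_b/4$ has remaining mass below $q$ at step $b$. A covering argument therefore gives:

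(∗) At step $b$, every ball of radius $4\rho_b$ has remaining mass at most $Cq$.

In particular $\mu(P_b)\le Cq$. We count the pieces meeting $B(x)$ in two groups.

*Pieces with $\rho_b<r(x)$.* Here $x$ lies in
$$X_b=\{x:\ r(x)>\rho_b,\ \|x-o_b\|\le r(x)+2\rho_b\}.$$
We claim that $\mu(X_b)\le Cq$. Cover $B(o_b,4\rho_b)$ by $C$ sets of diameter at most $\rho_b$. If such a set contains some $x\in X_b$, it lies in $B(x)$ and has mass at most $q$.

Cover the rest of the space by $C$ cones with apex $o_b$, such that unit directions in the same cone are within $1/2$ of each other. If $x,x'\in X_b$ lie in one cone and $4\rho_b<\|x'-o_b\|\le\|x-o_b\|$, then
$$\|x-x'\|\le\|x-o_b\|-\tfrac12\|x'-o_b\|\le r(x).$$
So all such $x'$ lie in $B(x)$. Letting $\|x-o_b\|$ approach its supremum shows that the cone contributes mass at most $q$. This proves the claim. Summing over $b$, these pieces contribute at most $C$ to $\int\pi\,d\mu$.

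*Pieces with $\rho_b\ge r(x)$.* Fix $x$. At most one piece meeting $B(x)$ has $K_b\supseteq B(x)$. Every other one satisfies $\big|\lambda_b\rho_b-\|x-o_b\|\big|\le r(x)$. This requires $\|x-o_b\|\le3\rho_b$, and has probability at most $2r(x)/\rho_b$ given the earlier steps.

For each $\rho$, at most $C$ steps have $\rho_b=\rho$ and $\|x-o_b\|\le3\rho$. Indeed, each removes mass at least $q$ from $B(x,4\rho)$, and (∗) applies at the first of them. Summing $Cr(x)/\rho$ over powers of two $\rho\ge r(x)$ bounds the expected count by $C$.

Hence $\mathbb E\int\pi\,d\mu\le C$, and some outcome of the construction has the required property. ∎

The next lemma is the source of the exponent $s$.

**Lemma B.2.** *Let $\nu$ be a probability measure with a density and let $\eta\le1/4$. There is a collection of at most $C\eta^{-s}\ln^C(1/\eta)$ sets, called the dictionary, with the following property. Each ball $B$ can be assigned a disjoint union $U_B$ of dictionary sets with $\nu(B\triangle U_B)\le3\eta$, and $U_B$ takes at most $C\eta^{-C}$ values.*

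*Proof.* By Lemma A.1, a family $\mathcal B_0$ of at most $C\eta^{-C}$ balls approximates every ball within $\eta$. It suffices to approximate each member of $\mathcal B_0$ within $2\eta$.

*Euclidean norm.* Regard each point of $\mathbb R^d$ as the set of balls in $\mathcal B_0$ that contain it. This family has $\Pi(t)\le Ct^d$. Apply Lemma A.1 with the uniform measure on $\mathcal B_0$. We obtain a partition of $\mathbb R^d$ into at most $C\eta^{-d}$ parts, each with a representative point. Every point is separated from its representative by at most an $\eta$ fraction of the balls.

Let $U_B$ be the union of the parts whose representatives lie in $B$. The average of $\nu(B\triangle U_B)$ over $\mathcal B_0$ is at most $\eta$, so at least half the balls are approximated within $2\eta$. Add the parts to the dictionary and repeat with the other balls. This ends after $C\ln(1/\eta)$ rounds.

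*Polyhedral norm.* Write the norm as $\max_{i\le t}\langle f_i,\cdot\rangle$. Every ball has the form $\bigcap_{i\le t}\{\langle f_i,\cdot\rangle\le b_i\}$. Fix an integer $\ell$, and let $\mathbb R^d$ be the only stage-0 set. For each stage-$(i-1)$ set $W$ and each integer $l\ge0$ with $2^{-l}\nu(W)\ge2^{-\ell}$, cut $W$ into $2^l$ sets of equal mass by quantiles of $\langle f_i,\cdot\rangle$. These are the stage-$i$ sets.

The dictionary consists of the stage-$t$ sets. They form at most $(\ell+1)^t$ partitions, each with at most $2^\ell$ members. By binary expansion, $W\cap\{\langle f_i,\cdot\rangle\le b_i\}$ is a disjoint union of at most $\ell+1$ stage-$i$ subsets of $W$, up to mass $2^{-\ell}$. Iterating over $i$ approximates any ball within $t(\ell+1)^t2^{-\ell}$. Take the least $\ell$ that makes this at most $\eta$. ∎

Let $j^*=\lceil(\log_2k)/(2s+1)\rceil$. We now summarize the dataset at each resolution $2^{-j}$.

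**Lemma B.3.** *For $1\le j\le j^*$, there is a map $\sigma_j$ from datasets to a finite set $\Sigma_j$, and for each $\sigma\in\Sigma_j$ a classifier $h_\sigma$ and a set $A_\sigma\subseteq\mathbb R^d$, such that:*

1. *$\ln|\Sigma_j|\lesssim(m/k)4^{sj}$;*
2. *$h_S=h_\sigma$ outside $A_\sigma$, for every $S$ with $\sigma_j(S)=\sigma$;*
3. *$\mathbb E\,\mu(A_{\sigma_j(S)})\lesssim2^{-j}$.*

*Proof.* Apply Lemma B.1 with $q=2k/m$. If $m\le2k$, use instead a single piece and put $B(x)=\mathbb R^d$. Either way there are at most $m/k$ pieces.

Fix a piece $P$ and a label $y$. Let $\nu$ be the law of the input given that it lies in $P$ and has label $y$. If this event is null, take any $\nu$ with a density. Let $N$ be the number of such training points, and $N(W)$ the number of them in $W$. Apply Lemma B.2 with $\eta=4^{-j}$, and define
$$\hat N(B)=N(U_B)+N\cdot\big(\nu(B)-\nu(U_B)\big).$$
For large constants $C'$ and $C''$, call $(P,y)$ *accurate* if $N\le C'k$ and every ball satisfies
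$$|N(B)-\hat N(B)|\le e_j:=C''\,2^{-j}\sqrt k\,\ln k .$$

The error $N(B)-\hat N(B)$ is the centered count of $B\setminus U_B$ minus that of $U_B\setminus B$. These sets have $\nu$-mass at most $3\eta$. For $N\le C'k$, their family has $\Pi(2N)\le k^C$. Use a Chernoff bound for $N$, and then Lemma A.2 conditionally on $N$ with $\beta=1/k$. Since $2^{-j}\sqrt k\ge1/2$, we find that $(P,y)$ is accurate with probability at least $1-C/k$.

The summary $\sigma_j(S)$ records which pairs $(P,y)$ are accurate. For each accurate pair, it also records $N$ and the counts of all dictionary sets. This gives property 1.

Let $A(S)$ be the set of $x$ for which at least one of the following fails:

- The smallest ball $B$ centered at $x$ that contains at least $k$ points of $S$ contains exactly $k$, and $B\subseteq B(x)$.
- Every piece meeting $B(x)$ is accurate for both labels.
- $|V_S(x)|>8\pi(x)e_j$.

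Suppose $x\notin A(S)$ and $\sigma_j(\tilde S)=\sigma_j(S)$. The two datasets have the same estimates $\hat N$. So their positive and negative counts in $B$ differ by at most $4\pi(x)e_j$ in total. Passing from $\tilde S\cap B$ to the $k$ nearest points of $\tilde S$ adds or removes at most $4\pi(x)e_j$ points, however ties are broken. Thus $|V_S(x)-V_{\tilde S}(x)|\le8\pi(x)e_j$, and $h_{\tilde S}(x)=h_S(x)$.

For fixed $x$, a Chernoff bound, a union bound and Lemma A.3 give
$$\Pr[x\in A(S)]\le e^{-k/4}+\frac{C\pi(x)}k+\frac{C(\pi(x)e_j+1)}{\sqrt k}.$$
Integrating over $x$ yields $\mathbb E\mu(A(S))\lesssim2^{-j}$.

For each $\sigma$ of positive probability, choose $S_\sigma$ with summary $\sigma$ and $\mu(A(S_\sigma))\le\mathbb E[\mu(A(S))\mid\sigma_j(S)=\sigma]$. Put $h_\sigma=h_{S_\sigma}$ and $A_\sigma=A(S_\sigma)$. For the other $\sigma$, put $A_\sigma=\mathbb R^d$ and choose any $h_\sigma$. Properties 2 and 3 follow. ∎

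*Proof of Theorem 3.1(i).* Let $\mathcal S^1$ be the set of $S$ such that, for every $j\le j^*$, the mass $\mu(A_{\sigma_j(S)})$ is at most $2j^*/\delta$ times its expectation. By Markov's inequality, $\mathcal S^1$ has probability at least $1-\delta/2$.

For $S\in\mathcal S^1$, let $\ell$ and $\ell_j$ be the 0-1 loss functions of $h_S$ and $h_{\sigma_j(S)}$, and let $\ell_0=0$. Then
$$\ell=\sum_{j=1}^{j^*}(\ell_j-\ell_{j-1})+(\ell-\ell_{j^*}),\qquad|\ell-\ell_{j^*}|\le\mathbf 1_{A_{\sigma_{j^*}(S)}}.$$
For $j\ge2$, the $j$-th increment vanishes outside $A_{\sigma_j(S)}\cup A_{\sigma_{j-1}(S)}$. So for every $j\ge 1$ it is bounded by 1 and has second moment $\lesssim2^{-j}/\delta$. As $S$ ranges over $\mathcal S^1$, it ranges over a fixed family of log-cardinality $\lesssim(m/k)4^{sj}$. The same bounds, with $j=j^*$, hold for the indicators of the sets $A_{\sigma_{j^*}(S)}$.

By Bernstein's inequality and a union bound, there is a set $\mathcal S^2$ of probability at least $1-\delta/2$ with the following property. On each $S'\in\mathcal S^2$, for every $j$ and every function of level $j$, the empirical and expected values differ by
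$$\lesssim\frac1\delta\left(\sqrt{\frac{2^{(2s-1)j}}k}+\frac{4^{sj}}k\right)\lesssim\frac{2^{-j^*}}\delta .$$
In particular, $A_{\sigma_{j^*}(S)}$ has both true and empirical mass $\lesssim2^{-j^*}/\delta$. Summing over levels gives $|\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_{S'}(h_S)|\lesssim2^{-j^*}/\delta$ for all $S,S'\in\mathcal S^1\cap\mathcal S^2$. ∎

## C A recipe for bad datasets

Both lower bounds use a distribution made of $J$ *blocks* of mass $1/J$. Draw independent samples $S,S''\sim\mathcal D^m$, and condition on the block of every point. A block will be called *good* if its two sample counts $N,N''$ lie in a prescribed range. We obtain $S'$ by overwriting some labels of $S''$, working separately in each good block. When inputs are generated from latent parameters, we treat those parameters as part of the input.

**Pairs.** Fix a good block. Some of its training points are parametrized by a box $Q$, are uniform there, and have fair-coin labels. Divide $Q$ into congruent *cells*. Within each cell, pair the points in order of their indices, leaving at most one unpaired.

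A pair $e=(i,i')$ is *active* if $y_i\ne y_{i'}$. Give each pair an independent standard Gaussian $g_e$, and put $\zeta_e=\operatorname{sign}g_e$. We generate the labels of an active pair as $(\zeta_e,-\zeta_e)$. Let $\mathcal F$ be generated by all inputs of $S$ and $S''$, the set of active pairs, and the training labels outside active pairs. Then $g$ is independent of $\mathcal F$.

For a set $H$, define a vector indexed by pairs:
$$T(H)_e=\mathbf 1[e\text{ active}]\,\big(\mathbf 1[\text{point }i\in H]-\mathbf 1[\text{point }i'\in H]\big).$$
Each application assigns to certain inputs $x$ a *nominal* set of $k$ neighbors, determined by the inputs in the block. Write $T(x)$ for the vector of this set. Its labels sum to
$$\bar V(x)+\langle T(x),\zeta\rangle,\tag{2}$$
where $\bar V(x)$ is the contribution of the points outside active pairs.

**Independent directions.** Let $n$ be an integer and put $\Delta=\sqrt{k/n}$. Take sets $H_1,\dots,H_M$, where $M$ is at most the number of pairs. Let $T$ be the matrix with rows $T_a=T(H_a)$. The singular value decomposition gives orthonormal vectors $u_1,\dots,u_M$, determined by $T$, such that $\sum_a\langle u_a,T_a\rangle$ equals the nuclear norm $\|T\|_*$.

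**Lemma C.1.** *Condition on which points lie in each cell. Suppose that the number of pairs in each cell is within a factor $C_0$ of $k$ times its volume. Let $\psi_a=\sum_bD_{ab}\mathbf 1_{H_b}$, where the matrix $D$ has between $M/2$ and $M$ rows and operator norm at most $C_0$. Assume:*

- *(a) $\int_Q(\sum_av_a\psi_a)^2\le C_0\|v\|_2^2/n$ for all $v$;*
- *(b) each $\psi_a$ has $\int_Q\psi_a^2\ge1/(C_0n)$ and vanishes on at least half of every cell;*
- *(c) $\sum_a\psi_a(z)^2\le C_0\Delta^2$ for all $z\in Q$;*
- *(d) for each $a$, the cells on which $\mathbf 1_{H_a}$ is not constant have total volume at most $C_0/n$.*

*Then there are $0<c_1\le C_1$, depending only on $C_0$, such that all $\|T_a\|_2\le C_1\Delta$ and the expected number of $a$ with $\langle u_a,T_a\rangle\ge c_1\Delta$ is at least $c_1M$.*

We call these indices *strong*.

*Proof.* In this proof, constants depend only on $C_0$. The bound on $\|T_a\|_2$ follows from (d).

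Let $F=DT$. Its columns $F_e$ are independent. A pair is active with probability $1/2$, so $\mathbb EF_eF_e^\top$ is the covariance matrix of $(\psi_a(z))_a$ for $z$ uniform in the cell of $e$. By (a), $\mathbb EFF^\top\preceq C\Delta^2I$.

A function that vanishes on half a cell has variance at least half its second moment there. So (b) gives $\mathbb E\operatorname{tr}FF^\top\ge cM\Delta^2$. By independence and (c),
$$\mathbb E\operatorname{tr}\big[(FF^\top)^2\big]\le\operatorname{tr}\big[(\mathbb EFF^\top)^2\big]+\sum_e\mathbb E\|F_e\|_2^4\le CM\Delta^4 .$$
For the singular values $\lambda_i$ of $F$, Hölder's inequality gives
$$\mathbb E\sum_i\lambda_i^2\le\Big(\mathbb E\sum_i\lambda_i\Big)^{2/3}\Big(\mathbb E\sum_i\lambda_i^4\Big)^{1/3}.$$
Hence $\mathbb E\|T\|_*\ge\mathbb E\|F\|_*/C_0\ge cM\Delta$. Each strong index contributes at most $C_1\Delta$ to $\|T\|_*$, and each other index at most $c_1\Delta$. Taking $c_1$ small proves the claim. ∎

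**Overwriting labels.** A *witness* for $a$ is a point $x$ of $S''$ whose label is a fair coin and which satisfies
$$|\bar V(x)|\le\Delta,\qquad\|T(x)-T_a\|_2\le c_1\Delta/2 .$$
Using only $\mathcal F$, choose distinct witnesses for some of the strong indices. Give the witness for $a$ the new label
$$y'=-\operatorname{sign}\langle u_a,g\rangle.\tag{3}$$
The $u_a$ are orthonormal, so given $\mathcal F$ the new labels are independent fair coins. They are also independent of the labels that we keep. Therefore $S'\sim\mathcal D^m$.

**Lemma C.2.** *Suppose that:*

- *each block is good with probability at least $0.99$;*
- *in each good block, at most $M$ labels are overwritten, and at least $\gamma>0$ in expectation;*
- *with probability at least $0.99$, the nominal neighbors of all chosen witnesses are their true neighbors.*

*If $\Delta\ge\Delta_0$, $J\ge C(M/\gamma)^2$ and $J\gamma\ge C\sqrt m$, then $\epsilon_{\text{unif-alg}}(m,\delta)\ge cJ\gamma/m$ for all $\delta\le1/4$.*

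*Proof.* Let $\Gamma_j$ be the change, caused by overwriting, in the number of nominal errors on the witnesses of block $j$. Given $\mathcal F$, the old label of a witness is misclassified with probability $1/2$. By (2) and Lemma A.4, the new label is misclassified with probability at least $1/2+c_2$.

Given the block memberships, the $\Gamma_j$ are therefore independent and bounded by $M$ in absolute value. They have mean at least $c_2\gamma$ in good blocks and vanish in the others. At least half the blocks are good with probability at least $0.98$. By Chebyshev's inequality, $\sum_j\Gamma_j\ge c_2J\gamma/4$ with probability at least $0.9$.

When the nominal neighbors are the true ones,
$$\hat{\mathcal L}_{S'}(h_S)-\mathcal L_{\mathcal D}(h_S)=\frac1m\sum_j\Gamma_j+\big(\hat{\mathcal L}_{S''}(h_S)-\mathcal L_{\mathcal D}(h_S)\big).$$
The last term has second moment at most $1/m$, since $S''$ is independent of $S$. So the left side is at least $c_2J\gamma/(8m)$ with probability at least $3/4$. Now apply (1). ∎

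## D Proof for Theorem 3.1(ii)

Let $K$ be a large constant, fixed in Step 2. We take $k$ large in terms of $K$, and $o(1)$ refers to $k\to\infty$. Let $n$ be the largest even integer with $n^{s+1/2}\le k/K^2$, and put
$$\tau=K/\sqrt k,\qquad M=n^s,\qquad Q=[0,1]^{s-1}\times[0,s].$$
Write $z=(z',z_s)$ for points of $Q$, and $[n]=\{1,\dots,n\}$. Note that $\Delta^2=k/n\ge k^{(2s-1)/(2s+1)}$.

**Distribution.** There are $J=\lfloor m/(4k)\rfloor$ identical blocks, placed far apart. A block is good if $N,N''\in[3k,6k]$, which has probability $1-o(1)$. Each block has four kinds of points, with uniformly distributed parameters.

| Kind | Share of block | Parameters | Label |
|---|---|---|---|
| query | $1/24$ | $a=(p,b)\in[n]^{s-1}\times[n]$ and $t\in[0,\tau]$ | fair coin |
| field | $1/24$ | $z\in Q$ | fair coin |
| dial | $1/24$ | $v\in[0,2]$ | $\operatorname{sign}\cos(2\pi v/\tau)$ |
| wall | $7/8$ | $\omega\in[0,1]$ | fair coin |

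The field points supply the pairs, the dial points move the vote through zero, and the wall points complete each neighbor set to size $k$.

Let $\beta=1$ for the Euclidean norm and $\beta=0$ for a polyhedral norm. When the block has fewer than $k$ non-wall training points, the nominal neighbors of the query $(p,b,t)$ are:

- all query points of $S$ in the block;
- the field points with $z_s<(\langle p,z'\rangle+b)/n+\beta t$;
- the dial points with $v<b/n+t$;
- enough wall points, in increasing order of $\omega$, to make $k$ in total.

**Euclidean embedding.** Let $\iota(w)=w/\|w\|_2^2$. A point $w$ is closer to $x$ than the origin is exactly when $\langle x,\iota(w)\rangle>1/2$. Take $L$ large. Place the field point $z$ at $\iota(Lz',L-z_d)$, the dial point $v$ at $\iota(0,L-v)$, and the query at
$$x=\frac{(p/(nL),\,1)}{2(L-b/n-t)}.$$
The condition $\langle x,\iota(w)\rangle>1/2$ then becomes the field or dial inequality above. For large $L$, all queries are closer to each other than to the origin. Place the wall point $\omega$ at $-\omega_0\omega\,\mathbf e_d$, where $\omega_0>0$ is small. Its distance from any query increases with $\omega$.

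**Polyhedral embedding.** Choose three facets of the unit ball, lying in hyperplanes $\langle f_i,\cdot\rangle=1$, with relative interior points $w_i$, for $i=0,1,2$. For bounded $x$ and large $R$, we have $\|Rw_i-x\|=R-\langle f_i,x\rangle$. The $f_i$ are distinct vertices of the dual ball, so $f_1-f_0$ and $f_2-f_0$ are linearly independent. Place the query at a bounded solution $x$ of
$$\langle f_1-f_0,x\rangle=b/n,\qquad\langle f_2-f_0,x\rangle=b/n+t .$$
For large $L$, place field points at $(L+z)w_1$, dial points at $(L+v)w_2$ and wall points at $(L+\omega_0\omega)w_0$. The points closer to $x$ than $Lw_0$ are exactly its nominal non-wall neighbors.

In both embeddings, almost surely no field or dial point of $S$ gives equality in the conditions above for a query of $S''$. So as $\omega_0\to0$, with probability tending to one, all nominal neighbor sets of these queries are the true ones, with no tie at rank $k$. Fix a small $\omega_0$, and then add to every input an independent, sufficiently small perturbation with a density. This defines $\mathcal D$, and the third hypothesis of Lemma C.2 holds.

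From now on we work in a good block.

**Step 1: many indices are strong.** Divide $Q$ into cells of side $1/n$ in the first $s-1$ coordinates and of height $2s/n$. Let $\mathcal E$ be the event that there are fewer than $k$ non-wall training points and that every cell holds between half and twice its expected number of field points. The expected number of non-wall points is at most $3k/4$, and the expected number in a cell is of order $k/n^s\ge\sqrt n$. So $\Pr[\mathcal E]=1-o(1)$ by Chernoff bounds. We overwrite labels only on $\mathcal E$.

Let $H_{(p,b)}=\{z:nz_s<\langle p,z'\rangle+b\}$. For $b\le n-s$, define
$$\psi_{(p,b)}(z)=\sum_{l=0}^s(-1)^l\binom sl\mathbf 1_{H_{(p,b+l)}}(z)=\phi(nz_s-\langle p,z'\rangle-b),$$
where $\phi(r)=\sum_{l=0}^s(-1)^l\binom sl\mathbf 1[r<l]$. The corresponding matrix $D$ has norm at most $2^s$.

The function $\phi$ is supported on $[0,s]$ and equals $-1$ on $[0,1)$. This gives (b). It also gives $\sum_a\psi_a(z)^2\le Cn^{s-1}\le C\Delta^2$, which is (c). The boundary of $H_{(p,b)}$ meets at most two cells in each vertical column, which gives (d).

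For (a), put $\hat v_p(\xi)=\sum_bv_{(p,b)}e^{-2\pi i\xi b}$. Plancherel's theorem in the variable $nz_s$ gives
$$\int_Q\Big(\sum_av_a\psi_a\Big)^2\le\frac1n\int_{\mathbb R}|\hat\phi(\xi)|^2\int_{[0,1]^{s-1}}\Big|\sum_p\hat v_p(\xi)e^{-2\pi i\xi\langle p,z'\rangle}\Big|^2dz'\,d\xi .$$
After rescaling $z'$ by $\xi$ and covering with unit cubes, the inner integral is at most $(\lceil|\xi|\rceil/|\xi|)^{s-1}\sum_p|\hat v_p(\xi)|^2$. Since $|\hat\phi(\xi)|=|2\sin\pi\xi|^s/(2\pi|\xi|)$,
$$|\hat\phi(\xi)|^2\big(\lceil|\xi|\rceil/|\xi|\big)^{s-1}\le\frac C{1+\xi^2}.$$
The function $\sum_p|\hat v_p|^2$ is 1-periodic, with integral $\|v\|_2^2$ over a period. This proves (a).

Lemma C.1 therefore applies on $\mathcal E$, with $c_1$ and $C_1$ independent of $K$.

**Step 2: almost every index has a witness.** Fix $a=(p,b)$, and write $\bar V(t)$ for $\bar V$ at the query $(p,b,t)$. The dial points contribute a sum with variance at most $N$ and mean
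$$\frac N{48}\int_0^{b/n+t}\operatorname{sign}\cos(2\pi v/\tau)\,dv .$$
As $t$ runs over $[0,\tau]$, this mean attains both values $\pm N\tau/192$, and $N\tau/192\ge K\sqrt k/64$. On $\mathcal E$, given the inputs and the set of active pairs, the rest of $\bar V(t)$ is centered with variance at most $2k$. By Chebyshev's inequality, $\bar V$ takes both signs on $[0,\tau]$ with probability at least $1-C/K^2-o(1)$.

As $t$ increases, $\bar V(t)$ changes only when a field or dial point enters and a wall point leaves. Each such change is at most 2. A given training point enters during an interval of length $\ell$ with probability at most $\ell$.

Divide $[0,\tau]$ into closed intervals with lengths between $\Delta/(200k)$ and $\Delta/(100k)$. By Chernoff bounds, with probability $1-o(1)$ each contains at most $\Delta/2$ entries. Then $\bar V$ varies by at most $\Delta$ on each interval. If $\bar V$ also takes both signs, there is an interval $I$ on which $|\bar V|\le\Delta$ throughout.

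The interval $I$ is determined by $S$. Each of the $N''$ points of $S''$ in the block is a query with index $a$ and $t\in I$ with probability at least
$$\frac1{24n^s}\cdot\frac\Delta{200k\tau}=\frac1{4800Kn^{s+1/2}}\ge\frac K{4800k}.$$
So such a query exists with probability at least $1-e^{-cK}$.

It remains to compare its vector $T(x)$ with $T_a$. For a polyhedral norm they are equal. For the Euclidean norm, $\|T(x)-T_a\|_2^2$ is at most twice the number of field points that enter during $[0,\tau]$. That number has mean at most $6K\sqrt k$. Here $s=d\ge2$, so $\Delta^2\ge k^{3/5}$. By Markov's inequality, $\|T(x)-T_a\|_2\le c_1\Delta/2$ with probability $1-o(1)$.

Thus $a$ lacks a witness among the queries of index $a$ with probability at most $C/K^2+e^{-cK}+o(1)$. Fix $K$ so that this is at most $c_1/4$ for large $k$. Witnesses chosen in this way for different indices are distinct.

**Step 3: conclusion.** By Steps 1 and 2, the expected number of strong indices with a witness is at least $\gamma=c_1M/2$. The ratio $M/\gamma$ is constant, so $m\ge Ck$ ensures $J\ge C(M/\gamma)^2$. Also
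$$J\gamma/m\ge c\,n^s/k\ge c\,k^{-1/(2s+1)},$$
which exceeds $C/\sqrt m$ for large $k$. Lemma C.2 completes the proof. ∎

## E Proof for Theorem 3.2

Let $A$ be a large constant. Divide $[0,1]^d$ into $J=\lfloor(m/(Ak))^{1/d}\rfloor^d$ equal cubes, which are the blocks. A block is good if $N,N''\in[Ak/2,\,2^{d+1}Ak]$. This has probability $1-o(1)$.

Rescale a good block to $Q=[0,1]^d$. Let $R$ be the radius of a ball of volume $k/N$, and choose $A$ so that $c\le R\le1/10$. The nominal neighbors of a point are its $k$ nearest training points in the block.

Let $n$ be the largest multiple of $4d$ not exceeding $k^{1/d}/\ln k$. The cells are cubes of side $4d/n$. Each has expected count of order $(\ln k)^d$. Since $d\ge2$, all counts are within a factor 2 of their means with probability $1-o(1)$. We overwrite labels only on this event.

**Step 1: many indices are strong.** Let $a$ range over the $M\asymp n^d$ sites of $n^{-1}\mathbb Z^d\cap[0.4,0.6]^d$, and let $H_a=B(a,R)$. Whenever $a+d\mathbf e_1/n$ is also a site, put
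$$\psi_a=\sum_{l=0}^d(-1)^l\binom dl\mathbf 1_{H_{a+l\mathbf e_1/n}}.$$

On each line parallel to $\mathbf e_1$, the function $\psi_a$ is supported in two intervals of length $d/n$. By convexity it equals 1 on $H_a\setminus H_{a+\mathbf e_1/n}$, which has volume at least $c/n$. These facts give (b). They also give $\sum_a\psi_a(z)^2\le Cn^{d-1}\le C\Delta^2$, which is (c). Condition (d) holds because the cells in question lie within distance $C/n$ of a sphere.

For (a), we use the classical Bessel function estimate $|\widehat{\mathbf 1_{H_a}}(\xi)|^2\le C\|\xi\|_2^{-(d+1)}$. The $\psi_a$ are translates of one function $\psi$, and
$$|\hat\psi(\xi)|^2\le C\min(1,\|\xi\|_2/n)^{2d}\,\|\xi\|_2^{-(d+1)}\le Cn^{-(d+1)}(1+\|\xi\|_2/n)^{-(d+1)}.$$
The function $|\sum_av_ae^{-2\pi i\langle\xi,a\rangle}|^2$ is $n$-periodic in each coordinate, with integral $n^d\|v\|_2^2$ over a period. Plancherel's theorem and summation over periods give (a). So Lemma C.1 applies.

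**Step 2: witnesses.** For each site $a$, choose a point $x$ of $S''$ within distance $1/(n\sqrt{\ln k})$ of $a$, if there is one. The expected number of such points is of order $(\ln k)^{d/2}$, so one exists with probability $1-o(1)$. Points chosen for different sites are distinct.

With probability $1-o(1)$, the ball $B(x,0.3)\subset Q$ contains at least $k$ training points. In that case the nominal neighbors of $x$ are its true neighbors, and otherwise we discard $x$.

The nominal neighbor set differs from the set of training points in $B(x,R)$ by $|\mathrm{Bin}(N,k/N)-k|$ points. The set $B(x,R)\triangle H_a$ has volume at most $C\|x-a\|_2$. Hence
$$\mathbb E\|T(x)-T_a\|_2^2\le C\Big(\sqrt k+\frac k{n\sqrt{\ln k}}\Big)=o(\Delta^2),$$
because $\Delta^2=k/n\ge\sqrt k\ln k$. So in expectation, at least $c_1M/2$ sites are strong and have a retained point $x$ with $\|T(x)-T_a\|_2\le c_1\Delta/2$.

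These events depend only on the inputs and the set of active pairs. Given that information, $\bar V(x)$ is a sum of independent symmetric terms bounded by 2, with variance $\sigma^2\le2k$. If $\sigma^2\le\Delta^2/2$, Chebyshev's inequality gives $\Pr[|\bar V(x)|\le\Delta]\ge1/2$. Otherwise, the Berry–Esseen theorem bounds this probability below by $(c\Delta-C)/\sigma$. In both cases it is at least $c\Delta/\sqrt k=c/\sqrt n$.

**Step 3: conclusion.** We may take $\gamma=cM/\sqrt n$ in Lemma C.2. Since $m\ge k^{3/2}$, we have $J\ge c\sqrt k$, whereas $(M/\gamma)^2\le Cn\le C\sqrt k/\ln k$. Finally,
$$J\gamma/m\ge c\,n^{d-1/2}/k\ge c\,k^{-1/(2d)}(\ln k)^{-d+1/2},$$
which exceeds $C/\sqrt m$ for large $k$. Lemma C.2 applies, and the spare factor $\sqrt{\ln k}$ absorbs the constant. ∎
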